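# A Nonmonotone Projected Gradient Method for Multiobjective Problems with Singular Faces

Claude

*Autonomous unpublished manuscript*

**Abstract** Carrizo, Fazzio and Schuverdt (J Oper Res Soc China 12:410–427, 2024) proved that the projected gradient method with a max-type nonmonotone line search has only stationary accumulation points when the objectives are continuously differentiable. We drop differentiability on an arbitrary closed union $S$ of proper faces of the feasible set, for instance on its whole relative boundary. The gradients may blow up near $S$, and the method changes only in that it refuses a unit step that ends in $S$. Under mild boundedness and continuity assumptions on one objective, accumulation points outside $S$ are stationary. Those in $S$ are limits of iterates along which the stationarity measure vanishes, provided that the search is monotone, or is damped for short steps, or that this objective satisfies a growth condition. The condition holds for Lipschitz, bounded convex, and concave functions. In particular, if the objectives are convex, continuous on the feasible set and smooth in its relative interior, then every accumulation point is a weak Pareto optimum. For the undamped nonmonotone search, the result fails for every closed set that is not a union of faces, and the growth condition cannot be omitted.

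**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Non-Lipschitz objectives · Global convergence

**Mathematics Subject Classification** 90C29 · 49M37 · 65K05

## 1 Introduction

This paper concerns the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x) \text{ s.t. } x\in C, \tag{1}$$

where $F=(F_1,\dots,F_r)$ and $C\subset\mathbb R^n$ is closed and convex. A feasible $x^*$ is a weak Pareto optimum if no $x\in C$ satisfies $F(x)<F(x^*)$.

The projected gradient method (PGM) for (1) was studied with a monotone line search in [2,3] and with an average-type search in [4]. Carrizo, Fazzio and Schuverdt [1] equipped it with the max-type search of Grippo, Lampariello and Lucidi [5], following the unconstrained method of [6] and the scalar spectral method of [7]. Their main result [1, Theorem 1] says that every accumulation point is stationary if $F$ is continuously differentiable on $\mathbb R^n$.

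Many objectives are smooth inside $C$ and singular on its boundary. Examples are entropies, Cobb–Douglas utilities, the penalties $\sum_j x_j^\nu$ with $0<\nu<1$, and the test problem ZDT1 used in [1]. Their gradients are unbounded, so the usual local lower bound on the step size is lost. The danger is that the steps become summable and the iterates stall at a nonstationary point. This does happen to the gradient method at an interior kink [8].

The extensions of the theory that we know do not settle this case.

- The multiobjective analysis of [9] requires Hölder continuous gradients. For $r=1$, nonmonotone methods are known to converge subsequentially for $C^1$ functions with nonconvex regularizers or constraints [10,11], and for upper-$C^2$ functions [12,13]. In all these works the function that is linearized is locally Lipschitz at every feasible point.
- Other multiobjective methods keep the nonsmooth terms inside the subproblem [14], or collect several subgradients of locally Lipschitz objectives [15].
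- For $r=1$, boundary singularities are treated by changing the geometry. The closest works are the Bregman method of [16] and the exponentiated gradient method of [17], both for convex problems, and the interior point methods of [18] for linear constraints.

In the present work we show that the Euclidean method of [1] already copes with such singularities. We assume smoothness only outside a closed union $S$ of faces of $C$. Theorem 1 gives stationarity of the accumulation points outside $S$, and a sequential form of stationarity at those in $S$. It needs mild assumptions on one objective (Assumption 2). For the undamped nonmonotone search it also needs a growth condition on that objective at accumulation points in $S$. The case $S=\varnothing$ is [1, Theorem 1]. To our knowledge the result is new even for one objective and a monotone search.

The proof rests on two facts. First, a search along feasible segments cannot reach a new face with summable step sizes. Second, near a point where the conclusion fails, the max-type rule forces the step sizes to be summable, even though $F$ need not be Lipschitz there.

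Several tools are borrowed. The backward induction in Lemma 2 is a localized form of the one in [5], and a quantitative backward estimate along the memory window appears in [19, Proposition 3]. Trapping the iterates by a bound on their path length is classical; see [20]. The product of weights in Lemma 3 and the refusal of points outside the domain are familiar from Frank–Wolfe methods; see [21].

Section 2 describes the method and Sect. 3 contains the convergence analysis. Section 4 shows that the hypothesis on $S$ and the growth condition are needed. Section 5 gives examples and Sect. 6 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, $B(x,\rho)$ is a closed ball, $P_C$ is the projection onto $C$, and $JF$ is the Jacobian of $F$. Inequalities and maxima of vectors are componentwise. We write $F_i'(x;e)$ for the one-sided directional derivative, which may be infinite, and $t_+=\max\{t,0\}$. For an infinite set $K\subset\mathbb N$, $\lim_{k\in K}$ is the limit along $K$.

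## 2 The Nonmonotone Projected Gradient Method with Singular Faces

**Assumption 1** The set $S\subsetneq C$ is a closed union of faces of $C$, possibly empty. The mapping $F$ is continuously differentiable on an open set containing $D:=C\setminus S$.

A subset $S$ of $C$ is a union of faces if and only if

$$\lambda x+(1-\lambda)y\in D\quad\text{for all } x\in D,\ y\in C,\ \lambda\in(0,1]. \tag{2}$$

Indeed, the definition of a face gives (2). Conversely, each $z\in S$ lies in the relative interior of a face [22, Theorem 18.2], and (2) forces that face to lie in $S$. By (2), $D$ is convex. The largest admissible $S$ is the relative boundary of $C$.

For $x\in D$ and $\beta>0$ let $\varphi_x(v)=\max_i\nabla F_i(x)^\top v$ and

$$\theta_\beta(x)=\min_{v\in C-\{x\}}\ \beta\varphi_x(v)+\tfrac12\|v\|^2 . \tag{3}$$

The unique minimizer is denoted by $v_\beta(x)$. A point $x\in D$ is *stationary* if $\varphi_x(z-x)\geqslant0$ for all $z\in C$.

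**Proposition 1** *Let $x\in D$, $v=v_\beta(x)$ and $\theta=\theta_\beta(x)$.*

1. *For all $z\in C$, $\ \beta\varphi_x(z-x)+\frac12\|z-x\|^2\geqslant\theta+\frac12\|z-x-v\|^2$.*
2. *We have $\theta\leqslant0$ and $-\beta\nabla F_i(x)^\top v\geqslant\max\{|\theta|,\|v\|^2\}$ for all $i$.*
3. *Let $\{y^k\}\subset D$ and $\{z^k\}\subset C$ be bounded, and let $\beta_k\geqslant\beta_{\min}>0$. If $\theta_{\beta_k}(y^k)\to0$, then $\liminf_k\varphi_{y^k}(z^k-y^k)\geqslant0$.*

*Proof* Item 1 holds because the function minimized in (3) is 1-strongly convex. With $z=x$ it gives $\theta\leqslant-\frac12\|v\|^2$, that is, $\beta\varphi_x(v)\leqslant-\|v\|^2$. Also $\beta\varphi_x(v)\leqslant\theta$, which proves item 2.

For item 3, let $R$ bound $\|z^k-y^k\|$ and test (3) with $\lambda(z^k-y^k)$, where $\lambda\in(0,1]$. We get

$$\varphi_{y^k}(z^k-y^k)\geqslant-\frac{|\theta_{\beta_k}(y^k)|}{\lambda\beta_{\min}}-\frac{\lambda R^2}{2\beta_{\min}} .$$

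Let $k\to\infty$ and then $\lambda\to0$. ∎

**Algorithm 1** Choose $\sigma\in(0,1)$, an integer $M\geqslant0$, $\kappa\in(0,\infty]$, $0<\beta_{\min}\leqslant\beta_{\max}<\infty$ and $x^0\in D$. Set $k=0$.

**Step 1** Choose any $\beta_k\in[\beta_{\min},\beta_{\max}]$. Compute $v^k=v_{\beta_k}(x^k)$ and $\theta_k=\theta_{\beta_k}(x^k)$.

**Step 2** If $\theta_k=0$, stop.

**Step 3** Let $A^k=\max\{F(x^{k-j}):0\leqslant j\leqslant\min\{k,M\}\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $x^k+\alpha v^k\in D$ and

$$F(x^k+\alpha v^k)\leqslant F(x^k)+\min\{1,\kappa\alpha\}\big(A^k-F(x^k)\big)+\sigma\alpha JF(x^k)v^k . \tag{4}$$

**Step 4** Set $x^{k+1}=x^k+\alpha_kv^k$, increase $k$ by one and go to Step 1.

For $\kappa=\infty$, condition (4) is the test of [1]:

$$F(x^k+\alpha v^k)\leqslant A^k+\sigma\alpha JF(x^k)v^k .$$

A finite $\kappa$ is an optional damping, which affects only the trial steps $\alpha<1/\kappa$. For $M=0$ we obtain the monotone Armijo rule.

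By (2), the requirement $x^k+\alpha v^k\in D$ can fail only for $\alpha=1$. It is void when $S=\varnothing$. If the algorithm stops, then $x^k$ is stationary by Proposition 1.3.

## 3 Convergence Analysis

From now on the algorithm is assumed not to stop. Let $\Lambda=\{x\in D:F(x)\leqslant F(x^0)\}$.

**Lemma 1** *Step 3 is well defined. Moreover, $A^{k+1}\leqslant A^k$ and $x^k\in\Lambda$ for all $k$.*

*Proof* Proposition 1.2 gives $JF(x^k)v^k<0$. Since $F$ is differentiable at $x^k$ and $A^k\geqslant F(x^k)$, condition (4) holds for all small $\alpha$. It implies $F(x^{k+1})\leqslant A^k$. Hence $A^{k+1}\leqslant A^k\leqslant A^0=F(x^0)$. ∎

Only one objective is subject to further conditions. We number the objectives so that it is the first, and write $f=F_1$.

**Assumption 2** The function $f$ is bounded below on bounded subsets of $\Lambda$. If $M\geqslant1$, we also assume the following.

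(a) $f$ is uniformly continuous on bounded subsets of $\Lambda$.

(b) Either $f(x)\geqslant-b(1+\|x\|)$ on $\Lambda$ for some $b>0$, or $\nabla f$ is bounded on bounded subsets of $\Lambda$.

If $S=\varnothing$, then $\Lambda$ is closed and Assumption 2 is automatic. Suppose more generally that $f$ extends to a continuous function $C\to\mathbb R\cup\{+\infty\}$. Then the closure of a bounded subset of $\Lambda$ is a compact set on which $f$ is finite and continuous. So only (b) has to be checked, and it holds if $f$ is convex or bounded below.

Assumptions 1 and 2 are in force in Lemmas 2–4. Put

$$f_k=f(x^k),\qquad \gamma_k=A_1^k-f_k\geqslant0,\qquad \Delta_k=A_1^k-A_1^{k+1}\geqslant0,$$

$$d^k=\alpha_kv^k,\qquad p_k=-\nabla f(x^k)^\top d^k .$$

Condition (4), Proposition 1.2 and the definitions give

$$\sigma p_k\leqslant A_1^k-f_{k+1}=\gamma_{k+1}+\Delta_k, \tag{5}$$

$$\beta_{\max}\,p_k\geqslant\alpha_k\max\{|\theta_k|,\|v^k\|^2\}\geqslant\|d^k\|^2, \tag{6}$$

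$$\gamma_k=\gamma_{k+1}+\Delta_k+(f_{k+1}-f_k). \tag{7}$$

For each $k$ choose $l(k)\in\{k+1,\dots,k+M+1\}$ with $f_{l(k)}=A_1^{k+M+1}$. Then

$$\gamma_{l(k)}=\sum_{j=l(k)}^{k+M}\Delta_j . \tag{8}$$

**Lemma 2** *If $K\subset\mathbb N$ is infinite and $\{x^k\}_{k\in K}$ is bounded, then $\sum_{k=0}^\infty\Delta_k<\infty$ and $\lim_{k\in K}p_k=0$.*

*Proof* The sequence $\{A_1^k\}$ is nonincreasing, and $A_1^k\geqslant f_k$ is bounded below along $K$. Hence $\sum_k\Delta_k<\infty$. If $M=0$, then $\gamma_k\equiv0$ and (5) completes the proof.

Let $M\geqslant1$. We first show that $\{d^k\}_{k\in K}$ is bounded. In the first case of Assumption 2(b), this follows from (5) and (6), which give

$$\sigma\|d^k\|^2/\beta_{\max}\leqslant f_0+b(1+\|x^k\|+\|d^k\|).$$

In the second case it follows from $\|v^k\|\leqslant\beta_{\max}\|\nabla f(x^k)\|$, a consequence of Proposition 1.2. By repeating the argument, $\{x^{k+j}\}_{k\in K}$ is bounded for $j=1,\dots,M+1$.

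Suppose that $p_k\geqslant\varepsilon>0$ on an infinite set $K'\subset K$. We may assume that $l(k)-k$ has a constant value $h$ on $K'$. All limits below are taken along $K'$. By (8), $\gamma_{k+h}\to0$.

Assume that $\gamma_{k+j+1}\to0$ for some $j\in\{0,\dots,h-1\}$. Then $p_{k+j}\to0$ by (5), and $d^{k+j}\to0$ by (6). Assumption 2(a) gives $f_{k+j+1}-f_{k+j}\to0$, so $\gamma_{k+j}\to0$ by (7). Descending to $j=0$ we obtain $p_k\to0$, a contradiction. ∎

The next lemma is the only place where we use that $S$ is a union of faces in an essential way.

**Lemma 3** *If $x^k\to x^*$ and $\sum_k\alpha_k<\infty$, then $x^*\in D$.*

*Proof* Choose $N$ such that $\alpha_k\leqslant\frac12$ for all $k\geqslant N$. For $k>N$ put

$$\pi_k=\prod_{j=N}^{k-1}(1-\alpha_j).$$

By summability, $\pi_k$ decreases to some $\pi\in(0,1)$. We have $x^{k+1}=(1-\alpha_k)x^k+\alpha_k(x^k+v^k)$ with $x^k+v^k\in C$. Induction and the convexity of $C$ therefore give

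$$x^k=\pi_kx^N+(1-\pi_k)z^k\quad\text{with } z^k\in C .$$

The points $z^k$ converge to $z=(x^*-\pi x^N)/(1-\pi)$, and $z\in C$ because $C$ is closed. Thus $x^*=\pi x^N+(1-\pi)z$, which belongs to $D$ by (2). ∎

**Lemma 4** *If $x^k\to x^*\in D$ and $\alpha_k\to0$, then $\theta_k\to0$.*

*Proof* The Jacobian is bounded near $x^*$, so $\{v^k\}$ is bounded. For large $k$ we have $2\alpha_k<1$. Then $x^k+2d^k\in D$, and the trial step $2\alpha_k$ violates (4). Since $A^k\geqslant F(x^k)$, some index $i=i(k)$ satisfies

$$F_i(x^k+2d^k)>F_i(x^k)+2\sigma\nabla F_i(x^k)^\top d^k .$$

By the mean value theorem and Proposition 1.2, there is a point $\xi^k$ of the segment $[x^k,x^k+2d^k]$ with

$$\big(\nabla F_i(\xi^k)-\nabla F_i(x^k)\big)^\top v^k>-(1-\sigma)\nabla F_i(x^k)^\top v^k\geqslant(1-\sigma)|\theta_k|/\beta_{\max}.$$

The left-hand side tends to zero because $\xi^k\to x^*$. ∎

A nonmonotone search lets $f$ increase, and near $S$ a very short step can produce a comparatively large increase. The following condition limits this effect.

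**Definition 1** The function $f$ has *moderate growth* at $\bar x\in C$ if there are a ball $B=B(\bar x,\bar\rho)$, $\bar\rho>0$, and a constant $L>0$ such that

$$f(x+\alpha(y-x))-f(x)\leqslant L\alpha\big(1+|\nabla f(x)^\top(y-x)|\big) \tag{9}$$

for all $x\in D\cap B$, $y\in C\cap B$ and $\alpha\in(0,1)$.

**Proposition 2** *Let $B$ be a ball centered at $\bar x$. Suppose that $f=P+Q$ on $D\cap B$, where $Q$ is Lipschitz and $P$ is either convex and bounded, or concave. Then $f$ has moderate growth at $\bar x$. In particular, $f$ has moderate growth at every point of $D$.*

*Proof* Let $e=y-x$, and let $L_Q$ be a Lipschitz constant of $Q$. The points $x+se$ with $0\leqslant s<1$ lie in $D\cap B$, and $Q(x+\alpha e)-Q(x)\leqslant\alpha L_Q\|e\|$.

If $P$ is convex, then for $\alpha<s<1$,

$$P(x+\alpha e)-P(x)\leqslant\frac\alpha s\big(P(x+se)-P(x)\big)\leqslant\frac{2\alpha}{s}\sup_{D\cap B}|P| ,$$

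and we let $s\to1$. If $P$ is concave, then

$$P(x+\alpha e)-P(x)\leqslant\alpha P'(x;e)\leqslant\alpha\big(\nabla f(x)^\top e+L_Q\|e\|\big).$$

Since $\|e\|$ is bounded, (9) follows in both cases. Near a point of $D$ we can take $P=0$. ∎

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $x^*$ be an accumulation point of a sequence generated by Algorithm 1. Suppose that at least one of the following holds:*

(i) *$x^*\in D$;*

(ii) *$M=0$;*

(iii) *$\kappa<\infty$;*

(iv) *$f$ has moderate growth at $x^*$.*

*Then there is an infinite set $K\subset\mathbb N$ such that*

$$\lim_{k\in K}x^k=x^*\quad\text{and}\quad\lim_{k\in K}\theta_{\beta_k}(x^k)=0 . \tag{10}$$

*If $x^*\in D$, then $x^*$ is a stationary point of (1).*

*Proof* The last assertion follows from (10), Proposition 1.3 and the continuity of $JF$ at $x^*$. By Proposition 2, (i) implies (iv), so it suffices to prove (10) under (ii), (iii) or (iv).

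Suppose that (10) fails, and write $B_t=B(x^*,t)$. There are $c,\rho>0$ and $k_0$ such that $|\theta_k|\geqslant c$ for all $k$ in the infinite set

$$I=\{k\geqslant k_0:x^k\in B_{2\rho}\}.$$

In case (iv), we take $\rho$ so small that (9) holds on $B_{3\rho}$. By (6),

$$\alpha_k+\|d^k\|\leqslant\alpha_k(2+\|v^k\|^2)\leqslant c_1p_k\qquad(k\in I), \tag{11}$$

where $c_1=\beta_{\max}(1+2/c)$. By Lemma 2, $p_k\to0$ along $I$. After increasing $k_0$, we therefore have

$$\alpha_k<1,\qquad\|d^k\|<\rho/(M+1)\qquad(k\in I). \tag{12}$$

*The increase of $f$ is bounded by a multiple of $p_k$.* We claim that, for some $c_2>0$,

$$f_{k+1}-f_k\leqslant c_2p_k\qquad(k\in I). \tag{13}$$

In case (ii), the left-hand side is negative. In case (iii), condition (4) gives $f_{k+1}-f_k\leqslant\kappa\alpha_k\gamma_k$. Here $\gamma_k\leqslant f_0-\inf_{\Lambda\cap B_{2\rho}}f<\infty$, so (13) follows from (11).

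In case (iv), let $\lambda=\min\{1,\rho/\|v^k\|\}$, $y=x^k+\lambda v^k$ and

$$\alpha=\alpha_k/\lambda=\max\{\alpha_k,\|d^k\|/\rho\}.$$

Then $y\in C\cap B_{3\rho}$, $\alpha<1$ by (12), and $x^{k+1}=x^k+\alpha(y-x^k)$. Inequality (9) gives $f_{k+1}-f_k\leqslant L(\alpha+p_k)$. Again (13) follows from (11).

*The steps taken from $B_\rho$ are summable.* Put $q=1+c_2/\sigma$. Combining (7), (13) and (5), we obtain

$$\gamma_j\leqslant q(\gamma_{j+1}+\Delta_j)\qquad(j\in I). \tag{14}$$

Let $I'=\{k\geqslant k_0:x^k\in B_\rho\}$ and $k\in I'$. By (12), the indices $k,\dots,k+M$ all belong to $I$. We apply (14) for $j=k+1,\dots,l(k)-1$ and then use (8):

$$\gamma_{k+1}\leqslant q^M\Big(\gamma_{l(k)}+\sum_{j=k+1}^{l(k)-1}\Delta_j\Big)=q^M\sum_{j=k+1}^{k+M}\Delta_j .$$

By (5), $\sigma p_k\leqslant q^M\sum_{j=k}^{k+M}\Delta_j$. Summing over $I'$ and using (11) and Lemma 2, we find

$$\sum_{k\in I'}\big(\alpha_k+\|d^k\|\big)\leqslant\frac{c_1q^M(M+1)}{\sigma}\sum_{j=0}^\infty\Delta_j<\infty . \tag{15}$$

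*Conclusion.* Since $x^*$ is an accumulation point, (15) allows us to choose $N\geqslant k_0$ such that

$$x^N\in B_{\rho/2}\quad\text{and}\quad\sum_{k\in I',\,k\geqslant N}\|d^k\|<\rho/2 .$$

By induction, $x^k\in B_\rho$ for all $k\geqslant N$. So (15) shows that the sequence has finite length, hence converges to $x^*$, and that $\sum_k\alpha_k<\infty$. Lemma 3 gives $x^*\in D$, and then Lemma 4 gives $\theta_k\to0$. This contradicts $|\theta_k|\geqslant c$ on $I$. ∎

For $S=\varnothing$ and $\kappa=\infty$, Theorem 1 is exactly [1, Theorem 1].

At a point of $S$ the Jacobian need not exist, so stationarity has to be expressed in another way. Property (10) is a multiobjective form of the approximate gradient projection condition of [23]. For the two common types of singularity it implies the pointwise condition

$$\max_{i=1,\dots,r}F_i'(x^*;z-x^*)\geqslant0\quad\text{for all } z\in C. \tag{16}$$

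The next two corollaries show this. They hold for every $M$ and $\kappa$, and so they cover the test of [1].

**Corollary 1** *Let Assumption 1 hold, and let $F_i=P_i+Q_i$ on $C$. Here $P_i:C\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $Q_i\in C^1(\mathbb R^n)$. Suppose that $Q_1(x)\geqslant-b(1+\|x\|)$ on $C$ for some $b>0$. If $M\geqslant1$, suppose also that $P_1$ is continuous, with the value $+\infty$ allowed. Let $x^*$ be an accumulation point of $\{x^k\}$.*

1. *$F(x^*)$ is finite and (16) holds.*
2. *If all $Q_i$ vanish, then $x^*$ is a weak Pareto optimum of (1).*
3. *If all $Q_i$ vanish and $M=0$, then the whole sequence converges to $x^*$.*

*Proof* Lower semicontinuity gives $F(x^*)\leqslant F(x^0)$. The convex function $P_1$ has an affine minorant, so Assumption 2 holds. If $M\geqslant1$, then $P_1$ is bounded near $x^*$, and Proposition 2 gives (iv). Thus (10) holds for some $K$.

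For $z\in C$, convexity gives

$$\max_i\big\{P_i(z)-P_i(x^k)+\nabla Q_i(x^k)^\top(z-x^k)\big\}\geqslant\varphi_{x^k}(z-x^k).$$

Pass to the limit along $K$, using Proposition 1.3 and lower semicontinuity. We obtain

$$\max_i\big\{P_i(z)-P_i(x^*)+\nabla Q_i(x^*)^\top(z-x^*)\big\}\geqslant0\quad\text{for all } z\in C .$$

This proves item 2. For item 1, replace $z$ by $x^*+s(z-x^*)$, divide by $s$ and let $s\downarrow0$.

Item 3 follows by the quasi-Fejér argument, as in [2,3]. Since $M=0$, we have $F(x^*)\leqslant F(x^k)$ for all $k$, and hence $\varphi_{x^k}(x^*-x^k)\leqslant0$. Proposition 1.1 gives $\|x^k+v^k-x^*\|^2\leqslant\|x^k-x^*\|^2+2|\theta_k|$. By convexity of the squared norm, (6) and (5),

$$\|x^{k+1}-x^*\|^2\leqslant\|x^k-x^*\|^2+2\alpha_k|\theta_k|\leqslant\|x^k-x^*\|^2+2\beta_{\max}\Delta_k/\sigma .$$

Since $\sum_k\Delta_k<\infty$, the sequence $\|x^k-x^*\|$ converges. Its limit is zero because $x^*$ is an accumulation point. ∎

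**Corollary 2** *Let $C=\mathbb R^n_+$ and*

$$F_i(x)=Q_i(x)+\sum_{j=1}^n\lambda_{ij}x_j^\nu ,$$

*where $0<\nu<1$, $\lambda_{ij}\geqslant0$, $Q_i\in C^1(\mathbb R^n)$, and $Q_1(x)\geqslant-b(1+\|x\|)$ on $C$ for some $b>0$. Let $J$ be the set of indices $j$ such that $\lambda_{ij}>0$ for some $i$, and let $S=\{x\in C:x_j=0\text{ for some }j\in J\}$. Then every accumulation point $x^*$ of $\{x^k\}$ satisfies (16).*

*Proof* Assumptions 1 and 2 hold, and Proposition 2 applies with a concave $P$. So (10) holds for some $K$.

Suppose that $z\in C$ and that $e=z-x^*$ satisfies $F_i'(x^*;e)<0$ for all $i$. If $j\in J$ and $x_j^*=0$, then $e_j=0$, since otherwise one of these derivatives would be $+\infty$. Consequently,

$$\lim_{k\in K}\nabla F_i(x^k)^\top e=F_i'(x^*;e)<0\quad\text{for all } i .$$

The points $z^k=x^k+e/2$ belong to $C$ for large $k\in K$. This contradicts Proposition 1.3. ∎

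## 4 The Set $S$ and the Growth Condition

In this section $M\geqslant1$, $\kappa=\infty$ and $\sigma\in(0,1)$ is arbitrary, so the line search uses the test of [1]. We construct one objective $f$. Taking $F_1=\dots=F_r=f$ gives examples for every $r$.

Our first result shows that the closed unions of faces are exactly the closed sets on which continuous differentiability can be given up.

**Theorem 2** *Let $S\subset C$ be a closed set that is not a union of faces, and let $\beta_k\equiv\beta>0$. There are $\bar x\in S$, $x^0\in C\setminus S$ and $f:\mathbb R^n\to\mathbb R$ with the following properties.*

1. *$f$ is Lipschitz, differentiable everywhere, and of class $C^\infty$ on $\mathbb R^n\setminus\{\bar x\}$.*
2. *Algorithm 1 generates a sequence that converges to $\bar x$, and $\theta_k$ is a negative constant.*
3. *$\nabla f(\bar x)^\top(z-\bar x)<0$ for some $z\in C$.*

Such an $f$ satisfies Assumption 2 and has moderate growth everywhere. Only the hypothesis on $S$ is violated.

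*Proof* Since (2) fails, there are $x\in D$ and $y\in C$ such that the open segment between them meets $S$. Let $\bar x$ be the point of $S$ on this segment that is closest to $x$, and let $u=(x-\bar x)/\|x-\bar x\|$. Choose $\ell>0$ such that $\bar x+su\in C$ for $|s|\leqslant\ell$, and $\bar x+su\in D$ for $0<s\leqslant\ell$. Put

$$G=\ell/\beta,\qquad\varepsilon=\frac{\sigma G}{2M+1},\qquad h=\frac{\varepsilon\ell}{2}.$$

*The sequence.* We define lengths $t_k$ recursively. Let $w_k=-\varepsilon\sum_{j<k}t_j$. Let $\hat w_0=h$, and $\hat w_k=w_k$ for $k\geqslant1$. Put

$$\Gamma_k=\max_{0\leqslant j\leqslant\min\{k,M\}}\hat w_{k-j}-w_k ,$$

and let $t_k$ be the largest $t\in\{\ell,\ell/2,\ell/4,\dots\}$ with $2M\varepsilon t\leqslant\Gamma_k$. This is possible because $\Gamma_0=h>0$ and $\Gamma_k\geqslant\varepsilon t_{k-1}>0$ for $k\geqslant1$.

We have $\Gamma_k\leqslant\varepsilon\sum_{j=1}^{\min\{k,M\}}t_{k-j}$ for $k>M$, and the same bound with $h$ added for $k\leqslant M$. Hence every partial sum $T$ of $\sum_kt_k$ satisfies

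$$2M\varepsilon T\leqslant(M+1)h+M\varepsilon T,$$

so that $T\leqslant2h/\varepsilon=\ell$. Define $s_k=\sum_{j\geqslant k}t_j\in(0,\ell]$ and $x^k=\bar x+s_ku$. Then $x^k\in D$ and $x^k\to\bar x$.

*The function.* Call $x^k-tu$ a trial point if $t\in\{\ell,\ell/2,\dots\}$ and $t\geqslant t_k$. Each $k$ contributes finitely many trial points, and their coordinates along $u$ are smaller than $s_k$. Thus every $x^k$ is isolated in the set of iterates and trial points, and $x^0$ is not a trial point.

Choose disjoint balls $B_k=B(x^k,\rho_k)$, with $0<\rho_k\leqslant\min\{s_k/2,s_k^2\}$, that contain no point of this set other than their centers. Let $\psi\in C^\infty$ be supported in the unit ball, with $\psi(0)=0$ and $\nabla\psi(0)=u$. Let $\chi\in C^\infty$ be supported in $B_0$ and equal to one near $x^0$. Define

$$f(x)=\varepsilon u^\top(x-\bar x)+h\chi(x)+(G-\varepsilon)\sum_{k=0}^\infty\rho_k\,\psi\Big(\frac{x-x^k}{\rho_k}\Big).$$

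This function is $C^\infty$ away from $\bar x$, with a bounded gradient. The series is $O(\|x-\bar x\|^2)$, so $f$ is differentiable at $\bar x$ and $\nabla f(\bar x)=\varepsilon u$. This proves item 1, and item 3 holds with $z=\bar x-\ell u$.

*The run.* We have $\nabla f(x^k)=Gu$ and $x^k-\ell u\in C$. Hence $v^k=-\ell u$ and $\theta_k=-\ell^2/2$. Moreover, $f(x^k)=\varepsilon s_0+\hat w_k$, and the value of $f$ at the trial point $x^k-tu$ is $\varepsilon s_0+w_k-\varepsilon t$.

Condition (4) for $\alpha=t/\ell$ therefore reads $(\sigma G-\varepsilon)t\leqslant\Gamma_k$, that is, $2M\varepsilon t\leqslant\Gamma_k$. By induction, the algorithm selects $t=t_k$ at every iteration. This proves item 2. ∎

Under Assumptions 1 and 2, the monotone and the damped searches need no growth condition. The undamped nonmonotone search does need one, already for $M=1$.

**Theorem 3** *Let $C=\mathbb R_+\times\mathbb R^2$, $S=\{x\in C:x_1=0\}$ and $\beta_k\equiv1$. There are a starting point and a function $f$, continuous on $C$, of class $C^\infty$ on $D$ and satisfying Assumption 2, with the following property. Algorithm 1 converges to a point $x^*\in S$, while $\theta_k\leqslant-\frac12$ for all $k$ and (16) fails at $x^*$.*

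*Proof* Let $m=\lfloor(M-1)/2\rfloor$. For $j\geqslant0$ put

$$\mu_j=4^{-2-(j-m)_+},\qquad\lambda_j=\max\big\{4\mu_j,\,2^{-\lceil\log_2(j+4)\rceil}\big\},\qquad\tau_j=\tfrac74\sigma\,4^{-2-j}.$$

The numbers $\lambda_j$ and $\mu_j$ are powers of $\frac12$, not larger than $\frac14$. Both sequences are nonincreasing and tend to zero, and $\sum_j\lambda_j=\infty$.

*The sequence.* Let $x^0=(\frac14,0,0)$, $\alpha_{2j}=\lambda_j$ and $\alpha_{2j+1}=\mu_j$. For $k\in\{2j,2j+1\}$ put

$$g^k=(1,-(-1)^j,0),\qquad v^k=(-x_1^k,(-1)^j,0),\qquad x^{k+1}=x^k+\alpha_kv^k .$$

Then $x_1^k>0$ decreases to zero. The numbers $x_2^{2j}$ are the partial sums of an alternating series with nonincreasing terms $\lambda_j+\mu_j\to0$. So $x^k$ converges to a point $x^*\in S$. Moreover, every $x_2^l$ with $l\geqslant2j$ lies in the closed interval $I_j$ with endpoints $x_2^{2j}$ and $x_2^{2j+2}$.

*The function.* Call $x^k+\alpha v^k$ a rejected point if $\alpha$ is a power of $\frac12$ with $2\alpha_k\leqslant\alpha<1$. For $k\in\{2j,2j+1\}$, its second coordinate lies outside $I_j$, and its first coordinate is smaller than $x_1^k$. Hence it differs from every iterate. The iterates and the rejected points have no accumulation point in $D$.

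Choose disjoint balls $B_k\subset D$ centered at $x^k$, with radii tending to zero, that contain no rejected point. Let $\chi_k:\mathbb R^3\to[0,1]$ be smooth, supported in $B_k$ and equal to one near $x^k$. With $y_{2j}=\tau_j$ and $y_{2j+1}=-2\lambda_j$, define

$$f(x)=x_3+\sum_{k=0}^\infty\chi_k(x)\big(y_k+(g^k)^\top(x-x^k)-x_3\big).$$

The terms have disjoint supports and tend to zero uniformly. So $f$ is continuous on $C$, smooth on $D$, and $f-x_3$ is bounded. In particular, Assumption 2 holds. Since $f=x_3$ on $S$, condition (16) fails at $x^*$.

*The run.* We have $f(x^k)=y_k$ and $\nabla f(x^k)=g^k$, and $f=0$ at the rejected points. The direction at $x^k$ is $P_C(x^k-g^k)-x^k=v^k$. Also,

$$q_k:=-(g^k)^\top v^k=1+x_1^k\in[1,\tfrac54],\qquad\theta_k\leqslant-\tfrac12 .$$

The values $y_{2j}$ are positive and decreasing, and the values $y_{2j+1}$ are negative. Since $\lfloor M/2\rfloor\leqslant m+1$, it follows that

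$$A^{2j+1}=\tau_{(j-m)_+}=\tfrac74\sigma\mu_j,\qquad0<A^{2j}\leqslant4\tau_{(j-m)_+}\leqslant\tfrac74\sigma\lambda_j .$$

Thus $A^k\leqslant\frac74\sigma\alpha_k$ for all $k$. The unit step ends in $S$ and is refused. For $2\alpha_k\leqslant\alpha<1$ we have $A^k-\sigma\alpha q_k<0$, so the rejected points violate (4).

Finally, the step $\alpha_k$ satisfies (4), because

$$y_{2j+1}=-2\lambda_j\leqslant A^{2j}-\sigma\lambda_jq_{2j},\qquad y_{2j+2}\leqslant\tfrac7{16}\sigma\mu_j\leqslant A^{2j+1}-\sigma\mu_jq_{2j+1}.$$

Hence the algorithm generates $\{x^k\}$. ∎

## 5 Examples

**Example 1** Problem ZDT1 [24] is among the test problems of [1], with $C=[0,1]^{30}$. Its objectives are

$$F_1(x)=x_1,\qquad F_2(x)=g(x)-\sqrt{x_1g(x)},\qquad\text{where } g(x)=1+\tfrac9{29}\sum_{j=2}^{30}x_j .$$

The derivative $\partial F_2/\partial x_1$ tends to $-\infty$ on approaching the face $S=\{x\in C:x_1=0\}$, so [1, Theorem 1] does not apply. Both objectives are convex and continuous on $C$. By Corollary 1, every accumulation point of a run started outside $S$ is a weak Pareto optimum. This holds for any memory and any admissible $\beta_k$, including the safeguarded spectral choice of [1, Sect. 4].

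**Example 2** Let $C$ be the unit simplex, $S$ its relative boundary, and

$$F_i(x)=Q_i(x)+\lambda_i\sum_jx_j\log x_j,$$

with $\lambda_i\geqslant0$ and arbitrary $Q_i\in C^1(\mathbb R^n)$. By Corollary 1, every accumulation point satisfies (16). The same holds on the set of density matrices, with $\operatorname{tr}(X\log X)$ in place of $\sum_jx_j\log x_j$. The method needs no kernel adapted to the singularity.

**Example 3** It matters that the search runs along a segment. Let $C=\mathbb R^2_+$, $S=\{x\in C:x_1=0\}$, $f(x)=\sqrt{x_1}+x_2$ and $x^0=(1,3)$. The level set is bounded, and the origin is the only point that satisfies (16). By Corollary 2, Algorithm 1 converges to the origin.

Now consider any sequence $x^{k+1}=P_C(x^k-t_k\nabla f(x^k))$, with $t_k>0$, that stays in $D$. A search along the projection arc that refuses the points of $S$ produces such a sequence. We have

$$0<x_1^{k+1}=x_1^k-\frac{t_k}{2\sqrt{x_1^k}}\leqslant x_1^k-\frac{t_k}2 .$$

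Hence $\sum_kt_k\leqslant2$, and $x_2^k\geqslant1$ for all $k$. The sequence converges to a point at which $(0,-1)$ is a feasible descent direction.

## 6 Conclusions

We have extended the convergence theorem of [1] to objectives that are continuously differentiable only outside a closed union of faces of the feasible set. Under Assumption 2, accumulation points outside these faces are stationary. Accumulation points on them satisfy the sequential condition (10) if the search is monotone or damped, or if the objective in Assumption 2 has moderate growth there. For the convex and separable concave singularities of Corollaries 1 and 2, this gives pointwise stationarity. For convex problems it gives weak Pareto optimality.

Theorems 2 and 3 show that, for the line search of [1], the class of singular sets cannot be enlarged and the growth condition cannot be omitted. The results are asymptotic: we have not obtained rates of convergence near the singular faces.

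## References

[1] Carrizo, G.A., Fazzio, N.S., Schuverdt, M.L.: A nonmonotone projected gradient method for multiobjective problems on convex sets. J. Oper. Res. Soc. China **12**, 410–427 (2024)

[2] Graña Drummond, L.M., Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. **28**, 5–29 (2004)

[3] Fukuda, E.H., Graña Drummond, L.M.: On the convergence of the projected gradient method for vector optimization. Optimization **60**, 1009–1021 (2011)

[4] Fazzio, N.S., Schuverdt, M.L.: Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems. Optim. Lett. **13**, 1365–1379 (2019)

[5] Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)

[6] Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. **75**, 63–90 (2019)

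[7] Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**, 1196–1211 (2000)

[8] Asl, A., Overton, M.L.: Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. Optim. Methods Softw. **35**, 223–242 (2020)

[9] Pinheiro, M.E., Grapiglia, G.N.: Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466 (2024)

[10] Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. **195**, 624–646 (2022)

[11] Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. SIAM J. Optim. **35** (2025)

[12] Aragón-Artacho, F.J., Campoy, R., Pérez-Aros, P., Torregrosa-Belén, D.: Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341 (2025)

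[13] Kanzow, C., Krüger, J., Lehmann, L.: Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517 (2026)

[14] Bello-Cruz, Y., Melo, J.G., Prudente, L.F., Serra, R.V.G.: A proximal gradient method with an explicit line search for multiobjective optimization. arXiv:2404.10993 (2024)

[15] Gebken, B., Peitz, S.: An efficient descent method for locally Lipschitz multiobjective optimization problems. J. Optim. Theory Appl. **188**, 696–723 (2021)

[16] Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)

[17] Li, Y.-H., Cevher, V.: Convergence of the exponentiated gradient method with Armijo line search. J. Optim. Theory Appl. **181**, 588–607 (2019)

[18] Haeser, G., Liu, H., Ye, Y.: Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. Math. Program. **178**, 263–299 (2019)

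[19] Qian, Y., Tao, T., Pan, S., Qi, H.: GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385 (2025)

[20] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)

[21] Carderera, A., Besançon, M., Pokutta, S.: Scalable Frank–Wolfe on generalized self-concordant functions via simple steps. SIAM J. Optim. **34** (2024)

[22] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[23] Martínez, J.M., Svaiter, B.F.: A practical optimality condition without constraint qualifications for nonlinear programming. J. Optim. Theory Appl. **118**, 117–133 (2003)

[24] Zitzler, E., Deb, K., Thiele, L.: Comparison of multiobjective evolutionary algorithms: empirical results. Evol. Comput. **8**, 173–195 (2000)
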